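# The Sharp Cost of Reduced-Order Training for Cascade Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies for cascade systems are often trained on a reduced-order model in which the inner loop is replaced by its steady state. This paper determines how much return that can cost. Let $n$ be the dimension of the outer state and $\varepsilon$ the settling time of the inner loop. We show that every reduced-order policy, however irregular, can be converted into a full-state controller that reproduces its return up to $C(n\varepsilon)^{1/4}$, for all Lipschitz rewards at once. The inner loop may be noisy and of any dimension, and its transients need not be known. The outer noise may be degenerate and may depend on the inner state and on the action. If the actions cover the steady regimes of the inner loop, then no full-state policy exceeds the reduced-order optimum by more than the same order. Finally, we give a system in which every controller, even one trained on the full state, loses $c\min\{1,(n\varepsilon)^{1/4}\}$. The dependence on both $n$ and $\varepsilon$ is therefore optimal.

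## I. Introduction

Many control systems have two layers. A fast inner loop regulates variables such as the attitude of a vehicle, and an outer loop uses those variables to perform a task. When the outer loop is designed by reinforcement learning (RL), the inner dynamics are often left out of the simulator. This saves computation, but it raises a question: how fast must the inner loop be for such training to be nearly optimal on the real system?

Rabiei, Mishra and Paternain bounded the loss in return [1] and in safety [2] for a transferred policy. Their bounds contain the variation of the commanded signal, which is assumed to be bounded, and this term remains however strongly the inner loop contracts. Methods that constrain or certify this variation are listed as future work in [2]. Both papers need transition kernels that are Lipschitz in total variation, and neither compares the transferred policy with the full-state optimum.

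The question is also one of singular perturbations in stochastic control. Convergence of the optimal value is known in wide generality [3]–[6]. Rates are known for deterministic problems [7], [8], uniformly elliptic equations [9] and linear-quadratic problems [10]. We know of no published rate for nonlinear systems whose outer noise is degenerate and depends on controlled inner dynamics. The closest quantitative results have no inner dynamics. They concern sampled controls [11], [12] and switching costs, for which Barles and Jakobsen [13, Theorem 2.3] showed that a cost $k$ per switch changes the value by $O(k^{1/3})$. For exactly tracking loops their estimate suggests the exponent $1/4$. It does not treat noisy loops, general policies, the role of the dimension, or lower bounds.

We prove that the worst-case cost of model reduction has order exactly
$$\rho=\min\{1,(n\varepsilon)^{1/4}\}.\tag{1}$$
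Thus an inner-loop bandwidth of order $n/\eta^4$ suffices for a small loss $\eta$, and in the worst case it is necessary.

The transfer has two steps. First, we replay state-action pairs from the occupation measure of the learned policy, using a rule that reproduces this measure exactly with few switches. This is a quantitative form of the realization of occupation measures [14]. The smoothing is dual to that of [11], [13], and the rule adapts the regeneration mechanism of [15]. Second, a Kalman–Bucy filter turns the actual noise into the noise that the reduced-order model expects. This is a matrix, closed-loop version of a construction of Back and Pedersen [16], related to conditionally Gaussian filtering [17]. Averaging errors are handled by perturbed test functions [3].

Section II sets up the problem, and Section III states the guarantees. Section IV analyzes a worst-case system. The remaining proofs are in the Appendix.

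## II. Problem Statement

We work in continuous time, so that the speed of the inner loop is not tied to a sampling period. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ for operator and trace norms, and $M:M'$ for the Frobenius product. Given a discount rate $\lambda>0$, set
$$\langle F\rangle=\lambda\,\mathbb E\int_0^\infty e^{-\lambda t}F_t\,dt .$$
If $F$ is an Itô process with bounded coefficients and drift $\mathcal DF$, then
$$\lambda\langle F\rangle=\lambda\,\mathbb EF_0+\langle \mathcal DF\rangle .\tag{2}$$
A *step process* is an adapted process that is constant on intervals $[\tau_k,\tau_{k+1})$, where $0=\tau_0\le\tau_1\le\cdots$ are stopping times tending to infinity. Its *switching rate* is $N=\lambda\,\mathbb E\sum_{k\ge0}e^{-\lambda\tau_k}$.

The full-state system has an outer state $S_t\in\mathbb R^n$, an inner state $X_t\in\mathcal X$ and an action $A_t\in\mathcal A$. The spaces $\mathcal X$ and $\mathcal A$ are Polish, and $\mathcal X$ carries a Borel pseudometric $d\le1$. The action includes the command sent to the inner loop. For a quadrotor it consists of the thrust and the attitude reference. The outer state obeys
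$$dS_t=b(S_t,X_t,A_t)\,dt+\sigma(S_t,X_t,A_t)\,dW_t,\qquad S_0=s_0,\tag{3}$$
and we put $\Sigma=\sigma\sigma^\top$. Under a constant action $a$, the inner state is a càdlàg Markov process with semigroup $K^a_t$, which does not depend on $S$. All functions and kernels are jointly Borel.

A *full-state policy* is any step process $A$, on any filtered space on which $W$ is a Brownian motion. It may be randomized, history dependent and arbitrarily fast. On $[\tau_k,\tau_{k+1}]$ the inner state coincides with a process $(X^k_t)_{t\ge\tau_k}$ that is Markov in this filtration with semigroup $K^{A_{\tau_k}}$. The two noise sources are independent, in the sense that the martingales of $X^k$ have zero covariation with $W$. The return is $V_H=\langle r(S,X,A)\rangle$, and $V_H^\star$ is its supremum over policies.

**Assumption 1.** For each $a$, the functions $b,\sigma,r$ are $L$-Lipschitz for the distance $|s-s'|+d(x,x')$. Moreover $|b|$, $|\sigma|$ and $|r(s_0,\cdot,\cdot)|$ are at most $L$.

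**Assumption 2.** There is $\omega\in[0,\lambda)$ such that, for all $s,s',x,a$,
$$(s-s')\cdot\big(b(s,x,a)-b(s',x,a)\big)+|\sigma(s,x,a)-\sigma(s',x,a)|^2\le\omega|s-s'|^2 .$$

Assumption 2 is a standard condition for a Lipschitz value function. It asks that discounting be faster than the separation of nearby trajectories. No ellipticity is assumed. The next assumption defines the settling time.

**Assumption 3.** There are probability measures $m_a$ on $\mathcal X$ such that, for every $1$-Lipschitz $f$ and all $x,a$,
$$\int_0^\infty\Big|K^a_tf(x)-\int f\,dm_a\Big|\,dt\le\varepsilon .$$

For a loop that tracks a reference $x^\star$, we have $m_a=\delta_{x^\star}$, and $\varepsilon$ bounds the integrated error of the step response. The attitude loop of [1] has $\varepsilon=1/K_p$. The assumption also covers noisy loops whose fluctuations never die out.

The reduced-order model replaces $X$ by its steady state. For a probability measure $\alpha$ on $\mathcal A$, let
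$$\bar b(s,\alpha)=\iint b(s,x,a)\,m_a(dx)\,\alpha(da).$$
Define $\bar\Sigma$ and $\bar r$ in the same way, put $\bar\sigma=\bar\Sigma^{1/2}$, and identify $a$ with $\delta_a$. A *reduced-order policy* $\pi$ is any progressively measurable process $\alpha_t$, on any filtered space with a Brownian motion $B$. Its state and return are
$$dS^\pi_t=\bar b(S^\pi_t,\alpha_t)\,dt+\bar\sigma(S^\pi_t,\alpha_t)\,dB_t,\quad S_0^\pi=s_0,\qquad V_R^\pi=\langle\bar r(S^\pi,\alpha)\rangle .\tag{4}$$
Let $V_R^\star=\sup_\pi V_R^\pi$. For a tracking loop, this model treats the inner state as an input, as in [1].

We use the inequalities of Araki–Yamagami [18] and Powers–Størmer [19]. For square-integrable matrix functions $\sigma,\sigma'$ on a probability space and matrices $\Sigma,\Sigma'\succeq0$, they state that
$$\Big|\Big(\int\sigma\sigma^\top\Big)^{1/2}-\Big(\int\sigma'\sigma'^\top\Big)^{1/2}\Big|^2\le2\int|\sigma-\sigma'|^2,\qquad |\Sigma^{1/2}-\Sigma'^{1/2}|^2\le\|\Sigma-\Sigma'\|_1 .\tag{5}$$
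The first shows that $\bar\sigma$ is Lipschitz in $s$, so (4) is well posed. Throughout, $C$ denotes a constant that depends only on $L,\lambda,\omega$, and on no dimension.

## III. Transfer Guarantees

Sending the commands of $\pi$ directly to the inner loop can fail for every $\varepsilon$. Take $\varepsilon\dot X=X^\star-X$ on $[-\frac12,\frac12]$, with $X_0=0$ and reward $|X|$. A command that alternates between $\pm\frac12$ is optimal in the reduced-order model. If its period is much shorter than $\varepsilon$, it earns almost nothing on the full system.

Our first result replaces any policy by one that switches at a certified rate. Consider a standard Borel space of *labels* $z$. Each label has a position $s_z\in\mathbb R^n$ and coefficients $b_z,\sigma_z$ of norm at most $L$. A probability measure $\mu$ on labels is *balanced with initial law $\nu_0$* if
$$\int\Big(\lambda f-b_z\cdot\nabla f-\tfrac12\sigma_z\sigma_z^\top:\nabla^2f\Big)(s_z)\,\mu(dz)=\lambda\int f\,d\nu_0\qquad\text{for all }f\in C^2_c(\mathbb R^n).\tag{6}$$
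By (2), the discounted state-action occupation measure of any reduced-order policy is balanced. In that case $z=(s,a)$, $b_z=\bar b(s,a)$, $\sigma_z=\bar\sigma(s,a)$ and $\nu_0=\delta_{s_0}$.

Fix a radius $R>0$. Let $\varphi$ be the probability density on $\mathbb R^n$ proportional to $(1-|w|^2/R^2)_+^{n+2}$, and set
$$j_z(y)=\Big(\lambda\varphi+b_z\cdot\nabla\varphi-\tfrac12\sigma_z\sigma_z^\top:\nabla^2\varphi\Big)(y-s_z).\tag{7}$$
Write $j_z^\pm$ for its positive and negative parts. The *replay rule* starts a virtual state $Y$ with law $\nu_0*\varphi$ and repeats two steps.

1. Draw a label $Z=z$ with probability proportional to $j_z^+(Y)\,\mu(dz)$.
2. Let $dY=b_z\,dt+\sigma_z\,dB$, and drop the label at rate $j_z^-(Y)/\varphi(Y-s_z)$.

**Proposition 1.** If $\mu$ is balanced, the replay rule defines a step process $Z$ with $|Y_t-s_{Z_t}|<R$ for all $t$. Moreover, $\langle g(Z)\rangle=\int g\,d\mu$ for every $g\in L^1(\mu)$, and
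$$N\le\lambda+\int\Big(\frac{4\sqrt n\,|b_z|}{R}+\frac{7n\,|\sigma_z|^2}{R^2}\Big)\mu(dz).$$

*Proof.* See Appendix A.

To transfer $\pi$, apply the rule to its occupation measure, write $Z_t=(\xi_t,A_t)$, and send $A_t$ to the full system. It remains to produce the Brownian motion $B$. Put
$$\sigma_t=\sigma(\xi_t,X_t,A_t),\qquad\bar\sigma_t=\bar\sigma(\xi_t,A_t),$$
with covariances $\Sigma_t$ and $\bar\Sigma_t$. For a noisy inner loop these matrices can differ by order one at all times, so the choice $B=W$ does not keep $Y$ near $S$.

Instead, let $\theta=R^2/n$ and $q(p)=L^2\min\{1,(2-p/\theta)_+\}$. Scalar functions act on symmetric matrices through their eigenvalues. The controller runs the filter
$$\dot P_t=\Sigma_t-\bar\Sigma_t+Q_t,\qquad Q_t=q(P_t),\qquad P_0=\theta I,\tag{8}$$
$$d\zeta_t=\sigma_t\,dW_t+Q_t^{1/2}dW''_t-\bar\sigma_t\,dB_t,\qquad dB_t=\bar\sigma_t^\top P_t^{-1}\zeta_t\,dt+dW'_t .\tag{9}$$
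Here $\zeta_0\sim\mathcal N(0,P_0)$ and the Brownian motions $W',W''$ are independent and are generated by the controller. The increments of $W$ that reach $S$ can be recovered from (3), and the others can be simulated. The closed loop is constructed as a weak solution in Appendix B. The controller does not use the reward, and it uses the inner dynamics only through $m_a$ and $\varepsilon$.

**Theorem 1.** Under Assumptions 1–3, for every reduced-order policy $\pi$, this controller with $R=(n\varepsilon)^{1/4}$ satisfies
$$|V_H-V_R^\pi|\le C\rho$$
simultaneously for all rewards that satisfy Assumption 1.

*Proof.* See Appendix B.

The policy need not be optimal, continuous or of bounded variation. Since the bound holds for all rewards at once, constraints on Lipschitz costs transfer together with the return.

We next ask whether full-state training could do better. This requires a further assumption, because fast switching might reach inner regimes that no constant action reaches.

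**Assumption 4.** For $y\in\mathbb R^n$, $|p|\le1$, $\|M\|_{\rm op}\le1$ and $|c|\le1$, let
$$f(x,a)=p\cdot b(y,x,a)+M:\Sigma(y,x,a)+c\,r(y,x,a),\qquad H=\sup_a\int f(x,a)\,m_a(dx).$$
There is a function $\chi$ with $|\chi|\le\varepsilon$ such that, under every full-state policy, the process
$$\chi(X_t)+\int_0^t\big(f(X_u,A_u)-H\big)\,du$$
is a càdlàg supermartingale having zero covariation with $W$.

This is the usual cell problem of averaging theory [4], in the form of an inequality. It holds with $\chi=0$ for tracking loops in which every inner state is an admissible reference and the reference acts only through $X$. Indeed, $f\le H$ in that case.

It also holds for a finite controlled inner chain when $\mathcal A$ is the set of all feedback laws and each law makes the chain irreducible. Then $\chi$ solves the average-reward Bellman equation, and $\varepsilon$ is proportional to the time scale of the chain.

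**Theorem 2.** Under Assumptions 1–4,
$$|V_H^\star-V_R^\star|\le C\rho .$$
If $\pi$ is $\eta$-optimal in the reduced-order model, its transfer is $(\eta+C\rho)$-optimal among all full-state policies.

*Proof.* See Appendix C.

The last result shows that the bounds on $|V_H-V_R^\pi|$ and $|V_H^\star-V_R^\star|$ cannot be improved.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For every $n\ge2$ and $\varepsilon\in(0,1]$, some system with the inner loop $\varepsilon\dot X=X^\star-X$ satisfies Assumptions 1–4 with $L=2$, $\lambda=1$, $\omega=0$, and has
$$V_R^\star-V_H^\star\ge c\rho .$$

The next section constructs this system and proves the theorem.

## IV. A Worst-Case System

In the system below, reward is earned by frequently changing which coordinate receives extra noise. Each change causes a transient in the inner loop, and each transient disturbs a penalized coordinate. All constants in this section are absolute.

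### A. The Full-State System

Let $k=\min\{n-1,\lfloor1/\varepsilon\rfloor\}$, so that $\rho^4/2\le k\varepsilon\le1$. Let $\mathcal X$ be the probability simplex on $\{0,\dots,k\}$ with the maximum norm. An action is a pair $(I,X^\star)\in\{0,\dots,k\}\times\mathcal X$, and $\varepsilon\dot X=X^\star-X$.

The outer state $(S^1,\dots,S^k,U)$ starts at zero, and any other coordinates are frozen. With $M_t=1-X_t^{I_t}$, the dynamics are
$$dS^l=\Big(\frac1k+\frac12\mathbf 1\{I=l\}\Big)^{1/2}dW^l\quad(1\le l\le k),\qquad dU=M\,dW^0 .$$
For constants $\kappa_0,\kappa\in(0,1]$ to be chosen, put $\varrho=\kappa_0(k\varepsilon)^{1/4}$ and $\delta=\varrho/\sqrt k$. Let $c_l=\cos(S^l/\delta)$ for $l\ge1$, let $c_0=0$, and define
$$\bar c=\frac1k\sum_{l=1}^kc_l,\qquad r=\kappa\varrho\,\bar c-|U| .$$
Assumptions 1–4 hold with the stated constants and $\chi=0$.

The process $2\delta^2\sum_lc_l$ is bounded by $2\varrho^2$ and has drift $-(\bar c+c_I/2)$. By (2), for any choice of the actions,
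$$|\langle\bar c+c_I/2\rangle|\le4\varrho^2 .\tag{10}$$
The same argument for $\frac12\delta^2\sum_l\cos(2S^l/\delta)$ gives $\langle k^{-1}\sum_l\cos(2S^l/\delta)\rangle\ge-\frac12-\varrho^2$. Therefore
$$\Big\langle\frac1k\sum_lc_l^2\Big\rangle\ge\frac14-\frac{\varrho^2}2 .\tag{11}$$
Both inequalities also hold in the reduced-order model under pure actions.

### B. The Return in the Reduced-Order Model

At the times of a grid, choose $I$ to minimize $c_l$ over $0\le l\le k$. Let $X^\star$ be the vertex $I$ of the simplex, so that $M=0$ and $U=0$.

Since $c_0=0$, we have $c_l^2\le|c_l|\le c_l-2\min_ic_i$. As the mesh of the grid tends to zero, $\langle c_I-\min_ic_i\rangle\to0$. Hence (10) and (11) give
$$\frac14-\frac{\varrho^2}2\le\langle\bar c\rangle-2\langle c_I\rangle+o(1)\le5\langle\bar c\rangle+16\varrho^2+o(1).$$
For small $\kappa_0$ it follows that
$$V_R^\star\ge\kappa\varrho/25 .\tag{12}$$

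### C. The Return of Any Full-State Policy

Let $w$ be a $C^1$ function that equals $0$ on $[0,\frac12]$ and $1$ on $[\frac34,1]$, with $0\le w'\le8$. Define
$$\Psi=2\delta^2\sum_{l=1}^kw(X^l)\,c_l .$$
At most one coordinate of $X$ exceeds $\frac12$, and $|\dot X^l|\le1/\varepsilon$. Thus $|\Psi|\le2\delta^2$ and $|\mathcal D\Psi|\le\frac32+16\delta^2/\varepsilon$. When $M<\frac14$, the drift is exactly $-(\frac1k+\frac12)c_I$. In all cases, therefore,
$$\Big|\mathcal D\Psi+\Big(\frac1k+\frac12\Big)c_I\Big|\le C(1+\delta^2/\varepsilon)M^2 .\tag{13}$$

Let $\Theta=(1+U^2/\varrho^2)^{-3/2}$. Then $0\le1-\Theta\le|U|/\varrho$ and $|\mathcal D\Theta|\le CM^2\Theta/\varrho^2$. The process $(\varrho^2+U^2)^{1/2}-\varrho$ starts at zero, is at most $|U|$, and has drift $M^2\Theta/(2\varrho)$. By (2),
$$\langle M^2\Theta\rangle\le2\varrho\langle|U|\rangle .\tag{14}$$

The processes $\Theta$ and $\Psi$ have zero covariation, and (2) gives $|\langle\mathcal D(\Theta\Psi)\rangle|\le4\delta^2$. Using (13), (14) and $\delta\le\varrho$, we obtain
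$$|\langle c_I\rangle|\le|\langle\Theta c_I\rangle|+\frac{\langle|U|\rangle}\varrho\le C\varrho^2+C\Big(\varrho+\frac{\varrho\delta^2}\varepsilon+\frac1\varrho\Big)\langle|U|\rangle .$$
Now $\varrho\le1$ and $\varrho^2\delta^2/\varepsilon=\kappa_0^4\le1$. Together with (10), this yields
$$\varrho\langle\bar c\rangle\le C_1\big(\varrho^3+\langle|U|\rangle\big),$$
where $C_1\ge1$ does not depend on $\kappa_0$.

Choose $\kappa=1/C_1$, so that $V_H^\star\le\varrho^3$. Then choose $\kappa_0$ so small that (12) holds and $\kappa_0^2\le\kappa/50$. We get $V_R^\star-V_H^\star\ge\kappa\varrho/50$, which proves Theorem 3. ∎

## V. Conclusion

The worst-case gap between a cascade system and its reduced-order model has order $\min\{1,(n\varepsilon)^{1/4}\}$. Every learned policy can be transferred with this accuracy, with no assumption on the variation of its commands. The inner dynamics affect the guarantee only through their settling time.

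The results are in continuous time and require Lipschitz rewards and Assumption 2, so they do not formally contain the discrete-time bound of [1]. The controller uses the exact occupation measure of the policy. The effect of estimating this measure from finitely many simulations is not addressed here.

## Appendix

### A. Proof of Proposition 1

*The kernel.* Put $\ell=n+2$ and $p=1-|w|^2/R^2$. For a unit vector $e$,
$$\partial_e^2\varphi=\Big(\frac{4\ell(\ell-1)(w\cdot e)^2}{R^4p^2}-\frac{2\ell}{R^2p}\Big)\varphi .$$
Under $\varphi$, the variable $p$ has the law $\mathrm{Beta}(\ell+1,n/2)$, so the mean of $1/p$ is $(\ell+n/2)/\ell$. Since $\int\partial_e^2\varphi=0$, each of the two terms has integral $(3n+4)/R^2\le7n/R^2$. Hence
$$\int|\partial_e^2\varphi|\le\frac{14n}{R^2},\qquad\Big(\int|\partial_e\varphi|\Big)^2\le\int\frac{(\partial_e\varphi)^2}{\varphi}\le\frac{\ell}{\ell-1}\cdot\frac{7n}{R^2}\le\frac{16n}{R^2}.$$
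Summing over the columns of $\sigma_z$, we find
$$\int j_z\,dy=\lambda,\qquad\int|j_z|\,dy\le\lambda+\frac{4\sqrt n|b_z|}R+\frac{7n|\sigma_z|^2}{R^2}.\tag{15}$$
Taking $f=\varphi(y-\cdot)$ in (6) gives
$$\int j_z^+(y)\,\mu(dz)=\lambda(\nu_0*\varphi)(y)+\int j_z^-(y)\,\mu(dz).\tag{16}$$

*One holding interval.* Fix $z$, let $O$ be the open ball of radius $R$ about $s_z$, and let $Y_t=y+b_zt+\sigma_zB_t$. The rate $\kappa=j_z^-/\varphi(\cdot-s_z)$ is continuous on $O$. Let $T$ be the time at which the label is dropped or $Y$ leaves $O$, whichever comes first. Given $Y$, the probability that $T>t$ is
$$H_t=\mathbf 1\{Y_{[0,t]}\subset O\}\exp\Big(-\int_0^t\kappa(Y_u)\,du\Big).$$
We claim that, for Borel $f\ge0$,
$$\int j_z^+(y)\,\mathbb E_y\int_0^Te^{-\lambda t}f(Y_t)\,dt\,dy=\int f(y)\varphi(y-s_z)\,dy,\tag{17}$$
$$\int j_z^+(y)\,\mathbb E_y\big[e^{-\lambda T}f(Y_T);\,T<\infty\big]\,dy=\int f(y)j_z^-(y)\,dy .\tag{18}$$

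When $y$ is distributed according to Lebesgue measure, time reversal turns $Y$ into $\hat Y_t=y-b_zt+\sigma_zB_t$ and preserves the form of $H_t$. The left side of (17) is therefore
$$\int f(y)\,\mathbb E_y\int_0^\infty e^{-\lambda t}\hat H_t\,j_z^+(\hat Y_t)\,dt\,dy .$$
Inside $O$, the process $e^{-\lambda t}\hat H_t\,\varphi(\hat Y_t-s_z)$ has drift
$$-e^{-\lambda t}\hat H_t\,(j_z+j_z^-)(\hat Y_t)=-e^{-\lambda t}\hat H_t\,j_z^+(\hat Y_t).$$
Stop it at a finite time or on leaving a smaller ball, and pass to the limit. The terminal term vanishes because of the discount and because $\varphi(\cdot-s_z)=0$ on $\partial O$. So the inner expectation equals $\varphi(y-s_z)$, which proves (17).

By (17) applied to $\kappa f$, the paths dropped inside $O$ contribute exactly $\int fj_z^-$ to the left side of (18). For $f=1$, by (17) and (15), the whole left side equals $\int j_z^+-\lambda=\int j_z^-$. The paths that reach $\partial O$ before being dropped thus have measure zero, and (18) follows.

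*Concatenation.* Let $J(dy,dz)=j_z^+(y)\,dy\,\mu(dz)$ and
$$J_k=\lambda\,\mathbb E\big[e^{-\lambda\tau_k};\,(Y_{\tau_k},Z_{\tau_k})\in\cdot\,\big].$$
Let $\Pi$ be the kernel that runs one holding interval, discounts by $e^{-\lambda T}$ and draws a new label. Then $J_{k+1}=J_k\Pi$, while (16) and (18) give $J=J_0+J\Pi$. By induction, $\sum_{k\le K}J_k\le J$ for all $K$. Together with (16) and (18), this also shows that almost surely every draw has a positive normalizing constant and no holding interval ends on the boundary of its ball.

The rate $N$ is the mass of $\sum_kJ_k$, so (15) gives the stated bound. In particular, $\tau_k\to\infty$. By (17), the discounted occupation measure of $(Y,Z)$ is at most $\varphi(y-s_z)\,dy\,\mu(dz)$. Both are probability measures, so they are equal. ∎

### B. Proof of Theorem 1

By Assumption 1, all returns are bounded by $C$. We may thus assume that $R=(n\varepsilon)^{1/4}\le1$. Proposition 1 then gives
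$$\varepsilon N\le CR^2,\qquad\varepsilon/\theta=R^2 .\tag{19}$$

Start from a Brownian motion $B$ and construct $(Y,Z)$ by the replay rule. Generate $X$ from the resulting actions, using independent noise for each $X^k$, and solve (8). Let $(\mathcal G_t)$ be the filtration of these objects.

We have $P_t\succeq\theta I$. Indeed, the least eigenvalue $p_t$ of $P_t$ is Lipschitz in $t$. Almost everywhere on $\{p_t\le\theta\}$, it satisfies $\dot p_t\ge-L^2+q(p_t)=0$.

The following three lemmas are proved in Appendix D.

**Lemma 1.** The space and the filtration can be enlarged, without changing the law of the objects above, so that (9) holds with independent Brownian motions $W,W',W''$ of the larger filtration. The martingales of each $X^k$ remain martingales and have zero covariation with these Brownian motions. Given $\mathcal G_t$, the law of $\zeta_t$ is $\mathcal N(0,P_t)$.

Solving (3) with this $W$ makes $A$ a full-state policy. The next lemma refers to this closed loop.

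**Lemma 2.** Let $f(z,\cdot)$ be $\ell$-Lipschitz maps from $\mathcal X$ to a finite-dimensional normed space, and let $\bar f(z)=\int f(z,x)\,m_a(dx)$ for $z=(s,a)$. Let $h$ be an Itô process in the unit ball of the dual space, with bounded coefficients, driven by $W$ and $W''$. Then
$$\big|\big\langle h\cdot(f(Z,X)-\bar f(Z))\big\rangle\big|\le\ell\varepsilon\big(3N+\langle\|\mathcal Dh\|\rangle\big).$$

**Lemma 3.** Let $\Delta$ be an Itô process with bounded drift $\beta+u$ and bounded diffusion coefficient $\gamma+v$. Suppose that, for some process $D$,
$$|\beta|,|\gamma|\le2L|D|,\qquad2D\cdot\beta+|\gamma|^2\le2\omega|D|^2 .$$
Then $\psi=(R^2+|\Delta|^2)^{1/2}$ satisfies
$$(\lambda-\omega)\langle\psi\rangle\le\lambda\,\mathbb E\psi_0+\Big\langle\frac\Delta\psi\cdot u\Big\rangle+CR+\frac CR\big\langle|D-\Delta|^2+|v|^2\big\rangle .$$

*The filter error.* Take a smooth convex function $F$ with $F=0$ on $(-\infty,2\theta]$, $F'=1$ on $[3\theta,\infty)$ and $F''\le2/\theta$. Put $h_t=F'(P_t)$, so that $\|h_t\|_{\rm op}\le1$. Since $F'q=0$,
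$$\frac d{dt}\operatorname{tr}F(P_t)=h_t:(\Sigma_t-\bar\Sigma_t).$$

In an eigenbasis of $P_t$, the entries of $\dot h_t$ are those of $\dot P_t$ multiplied by the divided differences of $F'$ at the eigenvalues [20, Theorem V.3.3]. These factors lie in $[0,2/\theta]$. The term $Q_t$ contributes nothing, because it is diagonal in this basis and $F''q=0$. Hence $\|\dot h_t\|_{\rm op}\le|\dot h_t|\le4L^2/\theta$.

The map $x\mapsto\Sigma(s,x,a)$ is $2L^2$-Lipschitz in trace norm. By (2), Lemma 2 and (19),
$$\langle\operatorname{tr}F(P)\rangle\le C\varepsilon(N+1/\theta)\le CR^2 .$$
Moreover, $\operatorname{tr}P\le\operatorname{tr}F(P)+3n\theta$ and $n\theta=R^2$. Applying (2) to $\operatorname{tr}P$, and Lemma 2 with $h=I$, gives $\langle\operatorname{tr}Q\rangle\le\lambda\langle\operatorname{tr}P\rangle+C\varepsilon N$. With Lemma 1, we conclude that
$$\langle|\zeta|^2\rangle=\langle\operatorname{tr}P\rangle\le CR^2,\qquad\langle\operatorname{tr}Q\rangle\le CR^2 .\tag{20}$$

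*The state error.* Put $\Delta=S-Y-\zeta$ and $D=S-\xi$. The terms in $dB$ cancel, leaving
$$d\Delta=\big(b(S,X,A)-\bar b(\xi,A)\big)dt+\big(\sigma(S,X,A)-\sigma(\xi,X,A)\big)dW-Q^{1/2}dW''.$$
We apply Lemma 3 with
$$\beta=b(S,X,A)-b(\xi,X,A),\qquad u=b(\xi,X,A)-\bar b(\xi,A).$$
Here $\gamma$ is the $dW$ part of the diffusion coefficient and $v$ is the $dW''$ part. The hypotheses follow from Assumptions 1 and 2. Also $\mathbb E\psi_0\le3R$, $|D-\Delta|\le|\zeta|+R$ and $|v|^2=\operatorname{tr}Q$.

The map $\Delta\mapsto\Delta/\psi$ has first and second derivatives, along unit vectors, of norm at most $C/R$ and $C/R^2$. The drift of $\Delta/\psi$ therefore has norm at most $C(1+\operatorname{tr}Q)/R^2$. By Lemma 2, (19) and (20),
$$\Big|\Big\langle\frac\Delta\psi\cdot u\Big\rangle\Big|\le C\varepsilon(N+R^{-2})\le CR^2 .$$
Lemma 3 and (20) now give $\langle\psi\rangle\le CR$, and hence $\langle|S-\xi|\rangle\le CR$.

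*The return.* By Proposition 1, $\langle\bar r(\xi,A)\rangle=V_R^\pi$. Using Lemma 2 with $h=1$,
$$|V_H-V_R^\pi|\le L\langle|S-\xi|\rangle+\big|\langle r(\xi,X,A)-\bar r(\xi,A)\rangle\big|\le CR+3L\varepsilon N\le CR .\qquad∎$$

### C. Proof of Theorem 2

By Theorem 1, it suffices to show that every full-state policy has $V_H\le V_R^\star+CR$, where $R=(n\varepsilon)^{1/4}\le1$. We smooth its occupation measure, show that the local averages are almost attainable in the reduced-order model, and apply the replay rule again.

*Smoothing.* Let $\nu(y)=\langle\varphi(y-S)\rangle$. Where $\nu(y)>0$, define a probability measure $\mu_y$ by
$$\int g\,d\mu_y=\frac{\langle\varphi(y-S)\,g(S,X,A)\rangle}{\nu(y)} .$$
It is carried by $\{|s-y|\le R\}$. Let $\hat b(y),\hat\Sigma(y),\hat r(y)$ be the $\mu_y$-averages of $b,\Sigma,r$. Then $\int\hat r\,\nu\,dy=V_H$.

Give the label $y$ the position $y$ and the coefficients $\hat b(y)$ and $\hat\Sigma(y)^{1/2}$. Applying (2) to $(f*\varphi)(S)$ shows that $\nu(y)\,dy$ is balanced, with initial density $\varphi(\cdot-s_0)$.

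*Local averages.* Freeze the outer state at $y$ and put
$$V(y)=\int(b,\Sigma,r)(y,x,a)\,\mu_y(ds,dx,da).$$
Let $\delta(y)$ be the distance from $V(y)$ to the convex hull of $\{(\bar b,\bar\Sigma,\bar r)(y,a):a\in\mathcal A\}$, in the norm $|b|+\|\Sigma\|_1+|r|$.

Fix $y$, and take $f,H,\chi$ from Assumption 4. The nonnegative process $g_t=e^{-\lambda t}\varphi(y-S_t)$ has drift $-e^{-\lambda t}j_t(y)$, where $j_t$ is (7) with position $S_t$ and the coefficients of (3). Integrate $g_t\chi(X_t)$ by parts. There is no covariation term, and the integral of $g$ against the supermartingale has nonpositive mean. Therefore
$$\big\langle\varphi(y-S)\,(f(X,A)-H)\big\rangle\le\varepsilon\big(\lambda\varphi(y-s_0)+\langle|j(y)|\rangle\big).$$
By convex duality, the supremum of the left side over $(p,M,c)$ is $\nu(y)\delta(y)$. Integrating in $y$ and using (15), we get
$$\int\delta\,\nu\,dy\le C\varepsilon n/R^2=CR^2 .\tag{21}$$

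Choose a mixture of actions $\alpha_y$ such that $(\bar b,\bar\Sigma,\bar r)(y,\alpha_y)$ is within $\delta'(y)=\delta(y)+R^2$ of $V(y)$. This can be done measurably. Indeed, the functions $(\bar b,\bar\Sigma,\bar r)(\cdot,a)$ have a countable subfamily that is dense for locally uniform convergence, and we take the first suitable rational mixture from that subfamily.

Assumption 1 and the two inequalities (5) give
$$|\bar b(y,\alpha_y)-\hat b(y)|+|\bar r(y,\alpha_y)-\hat r(y)|\le\delta'(y)+2LR,\tag{22}$$
$$|\bar\sigma(y,\alpha_y)-\hat\Sigma(y)^{1/2}|^2\le2\delta'(y)+4L^2R^2 .\tag{23}$$

*A reduced-order policy.* Apply Proposition 1 to $\nu$. This gives a virtual state $Y$ and a label $\xi$ whose occupation density is $\nu$. Let $\pi$ be the policy $\alpha_{\xi_t}$, with (4) driven by the same $B$.

Use Lemma 3 with $\Delta=S^\pi-Y$, $D=S^\pi-\xi$ and
$$\beta=\bar b(S^\pi,\alpha_\xi)-\bar b(\xi,\alpha_\xi),\qquad\gamma=\bar\sigma(S^\pi,\alpha_\xi)-\bar\sigma(\xi,\alpha_\xi).$$
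Its hypotheses follow from Assumptions 1 and 2 and the first inequality in (5). We have $|\Delta_0|\le2R$, and (21)–(23) give $\langle|u|\rangle\le CR$ and $\langle|v|^2\rangle\le CR^2$. Thus $\langle|S^\pi-\xi|\rangle\le CR$. Finally, by (21) and (22),
$$V_R^\pi\ge\int\bar r(y,\alpha_y)\,\nu(y)\,dy-CR\ge V_H-CR .\qquad∎$$

### D. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Under a reference law $\mathbb P_0$, take $W,W'',\zeta_0$ independent of each other and of $\mathcal G_\infty$. Define
$$G_t=\zeta_0+\int_0^t\sigma_u\,dW_u+\int_0^tQ_u^{1/2}dW_u'',\qquad\zeta_t=G_t-\int_0^t\bar\sigma_u\,dB_u .$$
Put $\Gamma_t=\Sigma_t+Q_t$, $\eta_t=P_t^{-1}\zeta_t$ and
$$\Lambda_t=\exp\Big(\int_0^t\eta\cdot\bar\sigma\,dB-\frac12\int_0^t\eta^\top\bar\Sigma\eta\,du\Big).$$
Let $g_t$ be the density of $\mathcal N(0,P_t)$. We have $\dot P=\Gamma-\bar\Sigma$ and $d[\zeta]=(\Gamma+\bar\Sigma)\,dt$. Itô's formula for $\log g_t(\zeta_t)$ then gives $\Lambda_t\,g_0(\zeta_0)=g_t(\zeta_t)\,\mathcal E_t$, where
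$$\log\mathcal E_t=\int_0^t\eta\cdot dG+\int_0^t\operatorname{tr}(P^{-1}\Gamma)\,du-\frac12\int_0^t\eta^\top\Gamma\eta\,du .$$

Condition on $\mathcal G_\infty$. Then $G$ has independent Gaussian increments, and $\eta_u$ is an affine function of $G_u$ with continuous deterministic coefficients. The first two terms of $\log\mathcal E_t$ add up to the backward Itô integral of $\eta$ against $G$.

If $G_0$ is distributed according to Lebesgue measure, the reversed process $\hat G_u=G_{t-u}$ again starts from Lebesgue measure and has independent Gaussian increments. In terms of this process, $\mathcal E_t$ is the stochastic exponential of $-\int\eta_{t-u}\cdot d\hat G_u$. The integrand is affine in $\hat G_u$, so Novikov's criterion on short intervals shows that this exponential has mean one given $\hat G_0$. Consequently, for bounded $f$,
$$\mathbb E_0[\Lambda_tf(\zeta_t)\mid\mathcal G_\infty]=\int f\,g_t .\tag{24}$$

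Taking $f=1$ shows that $\Lambda$ is a martingale. It defines a law $\mathbb P$ on the canonical space, which agrees with $\mathbb P_0$ on every $\mathcal G_t$. By Girsanov's theorem, $W$, $W''$ and $W'=B-\int\bar\sigma^\top\eta\,du$ are independent Brownian motions under $\mathbb P$. This is (9).

Under $\mathbb P_0$, the martingales of $X^k$ have zero covariation with $B$, $W$ and $W''$, hence with $\Lambda$. They therefore remain martingales under $\mathbb P$, with the same covariations. The conditional law of $\zeta_t$ is given by (24). ∎

*Proof of Lemma 2.* On the $k$th holding interval, with label $z=(s,a)$, put
$$\chi_t=\int_0^\infty\big(K_u^af(z,\cdot)(X_t^k)-\bar f(z)\big)\,du .$$
Assumption 3, tested against unit vectors of the dual space, gives $\|\chi_t\|\le\ell\varepsilon$. By the Markov property,
$$\chi_t+\int_{\tau_k}^t\big(f(z,X_u^k)-\bar f(z)\big)\,du$$
is a martingale. We take its càdlàg version, which has zero covariation with $h$. The bounded process $e^{-\lambda t}h_t\cdot\chi_t$ thus has drift
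$$e^{-\lambda t}\big[(\mathcal Dh_t-\lambda h_t)\cdot\chi_t-h_t\cdot(f(z,X_t)-\bar f(z))\big]$$
on $[\tau_k,\tau_{k+1})$.

Integrate over this interval, take expectations, multiply by $\lambda$ and sum over $k$. The boundary terms contribute at most $2\ell\varepsilon N$. The first part of the drift contributes at most $\ell\varepsilon(\langle\|\mathcal Dh\|\rangle+\lambda)$. Since $\lambda\le N$, the claim follows. ∎

*Proof of Lemma 3.* As a function of $\Delta$, $\psi$ has Hessian at most $I/\psi$. Hence
$$\mathcal D\psi\le\frac\Delta\psi\cdot u+\frac{2\Delta\cdot\beta+|\gamma+v|^2}{2\psi}.$$
Put $e=|D-\Delta|+|v|$. The numerator of the last term is at most $2\omega|D|^2+4L|D|e+e^2$. Since $|D|\le\psi+e$, this is at most $2\omega\psi^2+C\psi e+Ce^2$. Using $\psi\ge R$ and $e\le R+e^2/R$, we get
$$\mathcal D\psi\le\omega\psi+\frac\Delta\psi\cdot u+CR+\frac{Ce^2}R .$$
The claim follows from (2). ∎
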